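\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ma}{\mathtt{a}}\newcommand{\mb}{\mathtt{b}}\newcommand{\mc}{\mathtt{c}}
\newcommand{\me}{\mathtt{e}}\newcommand{\mg}{\mathtt{g}}\newcommand{\mv}{\mathtt{v}}
\newcommand{\mx}{\mathtt{x}}\newcommand{\my}{\mathtt{y}}\newcommand{\mz}{\mathtt{z}}
\newcommand{\yBP}{\mathtt{y}_{\text{\tiny BP}}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cU}{\mathcal{U}}\newcommand{\sL}{\mathsf{L}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Bistability on the Gaussian Channel for\\ Regular LDPC Codes of Large Check Degree:\\ Unimodal Fixed Points with Applications to Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
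We consider density evolution for $(\ell,r)$-regular low-density parity-check ensembles. The description of spatially coupled decoding by a single wave, and the formula for its velocity, assume that the uncoupled system has only one non-trivial stable fixed point. This is classical on the erasure channel. We prove it on the binary-input Gaussian channel, at every noise level, for all but finitely many pairs $3\le\ell<r$. The statement concerns densities whose symmetrized version is unimodal, a class which we show contains every density produced by coupled or uncoupled decoding. We also give explicit ranges. They cover all noise levels up to the Shannon limit when $\ell\ge9$ and the design rate is at least $1/2$, and at higher rates when $4\le \ell\le8$. For $r>\ell\ge56$ they cover every unimodal channel, including Gaussian fading channels. In all these cases the belief propagation fixed point has the lowest potential among the non-trivial unimodal fixed points, and a positive energy gap at this one point guarantees decoding of the coupled chain for wide enough windows. On the Gaussian channel, within the same ranges, this fixed point jumps only at the threshold. The $(3,6)$ and $(4,8)$ ensembles are not covered.
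\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{patial} coupling \cite{FZ} allows belief propagation (BP) to decode low-density parity-check (LDPC) codes well beyond the BP threshold of the underlying ensemble \cite{KRU13}, \cite{KYMP}. Above that threshold, decoding starts at the boundary of the chain and advances as a wave. Behind the wave the bits are known. Ahead of it the messages sit at the fixed point where uncoupled density evolution (DE) gets stuck. For scalar systems such waves were constructed in \cite{KRU15}.

For general binary memoryless symmetric (BMS) channels, El-Khatib and Macris \cite{EM} derived a formula for the velocity. Its numerator is the \emph{energy gap} $\Delta E$, the difference of potential between the BP fixed point and perfect decoding. The derivation assumes that these are the only two stable states of the uncoupled system, a property that we call \emph{bistability}. The assumption matters. A third stable state can split the front into several waves \cite{AST}, and then $\Delta E$ need not decide whether decoding succeeds.

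On the binary erasure channel (BEC), regular ensembles are bistable by a one-variable calculation \cite[Fact 1]{MMU}. On other channels DE acts on an infinite-dimensional space. There the property is suggested by numerically computed fixed point curves \cite{MMRU}, and \cite{EM} takes it for granted for regular codes. To our knowledge it has not been proved near the threshold of the Gaussian channel for any ensemble with variable degree $\ell\ge3$. The closest result is that of Kudekar, Richardson and Urbanke \cite{KRU13}, who obtain continuity of the BP fixed point above an explicit channel entropy by a contraction estimate. Such an estimate cannot reach the threshold, where the fixed point is only marginally stable. Yu and Polyanskiy \cite{YP} prove uniqueness of the non-trivial fixed point for Ising recursions on trees. For $\ell\ge3$ the LDPC recursion is of a different kind, since an unstable fixed point is expected between the two stable ones.

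The main goal of this work is to prove bistability on the \emph{Gaussian channel}. We do so at every noise level for all but finitely many pairs $3\le\ell<r$ (Theorem~\ref{thm:main}), and in explicit ranges of degrees and noise (Theorem~\ref{thm:explicit}). We work among densities that become unimodal after multiplication by $e^{-\alpha/2}$, where $\alpha$ is the log-likelihood ratio. This class is invariant under DE, so it contains every state that a coupled or uncoupled decoder visits.

The proof does not approximate the densities. Suppose that a second non-trivial stable fixed point exists, and join it to the BP fixed point by a straight segment. Along this segment the second derivative of the potential is a check term minus a variable term. Stability forces the check messages to be noisy, by an amount that we bound explicitly. For such messages the check term grows at a larger relative rate than the variable term. The potential is then strictly convex on the segment, and it cannot be stationary at both ends.

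We use the potential of \cite{KYMP} in the moment coordinates of Kudekar and Urbanke \cite{KU}, from whom we also take the argument that a minimizer is a fixed point. The spread function introduced below is a rescaled Bayes risk curve, of the kind used for channel comparison in \cite{YP}. The application to coupling uses the shift argument of \cite{YJNP}, \cite{KYMP}.

Section~\ref{sec:prelim} sets up DE and the class of unimodal densities. Section~\ref{sec:main} states the main results. A criterion for bistability is derived in Section~\ref{sec:derivation} and evaluated in Section~\ref{sec:evaluation}. Section~\ref{sec:applications} gives the consequences for the BP fixed point and for coupled codes, and Section~\ref{sec:conclusion} concludes. Three calculations are placed in appendices.

\section{Preliminaries}\label{sec:prelim}

We follow the formalism of \cite{KYMP}, \cite{MCT}, with entropies in nats. Let $\cX$ be the set of symmetric probability measures (densities) of a log-likelihood ratio $\alpha\in\mathbb{R}\cup\{\infty\}$. It is compact in the weak topology. The variable and check convolutions $\varoast$ and $\boxast$ are bilinear and continuous. They preserve the degradation order, in which $\mx'\succeq\mx$ means that $\mx'$ is noisier. The extreme elements are the Dirac masses $\Delta_0$ and $\Delta_\infty$. Monotone sequences converge.

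Put $t=\tanh(\alpha/2)$. For a finite signed symmetric measure $\ma$ we write
\[
a_j=\int(1-t^{2j})\,\mathrm{d}\ma,\qquad j\ge1,
\]
and likewise $x_j,y_j,b_j$ for $\mx,\my,\mb$. These numbers determine a density. They increase with $j$ and with degradation, and $1-(\mx\boxast\my)_j=(1-x_j)(1-y_j)$. The entropy and Bhattacharyya functionals satisfy
\begin{equation}\label{eq:HB}
H(\ma)=\sum_j\gamma_ja_j,\qquad B(\ma)=\sum_j\beta_ja_j,\qquad
\langle\ma,\mb\rangle:=H(\ma\varoast\mb)=\sum_j\gamma_ja_jb_j,
\end{equation}
where
\[
\gamma_j=\frac1{2j(2j-1)},\qquad \beta_j=\gamma_jq_j,\qquad q_1=1,\qquad q_{j+1}=\frac{2j+1}{2j}\,q_j .
\]
We have $\sum_j\beta_j=1$, and Wallis' inequalities read $q_j^2/(2j)\le2/\pi\le q_j^2/(2j-1)$.

\subsection{Single System}

Fix degrees $\ell\ge3$ and $r\ge4$, put $n=r-1$, and let $\mc\notin\{\Delta_0,\Delta_\infty\}$ be the channel density. We track the check-node output density, for which one iteration is
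\[
T(\my)=\big(\mc\varoast\my^{\varoast(\ell-1)}\big)^{\boxast n}.
\]
The \emph{BP fixed point} $\yBP=\lim_kT^k(\Delta_0)$ is the most degraded fixed point of $T$. The fixed point $\Delta_\infty$ is called trivial.

With $\psi(s)=1-(1-s)^{1/n}$, the potential is
\begin{equation}\label{eq:P}
P(\my)=\Psi(\my)-\frac1\ell H(\mc\varoast\my^{\varoast\ell}),\qquad \Psi(\my)=\sum_j\gamma_j\int_0^{y_j}\psi(s)\,\mathrm{d}s .
\end{equation}
It is continuous, and $P(\mx^{\boxast n})$ is the single system potential $W_s(\mx)$ of \cite{EM}. In particular the energy gap is $\Delta E=P(\yBP)$. The derivative of $P$ at $\my$ in a direction $\mb$ is
\begin{equation}\label{eq:dP}
\sum_j\gamma_j\big(\psi(y_j)-\psi(T(\my)_j)\big)b_j .
\end{equation}
It vanishes at fixed points. At any other point it is negative in the direction $T(\my)-\my$.

\subsection{Spatially Coupled System}

We consider a half-infinite chain with a uniform window of size $w$. For $z\in\mathbb{Z}$, set $\mc[z]=\Delta_\infty$ if $z\le0$ and $\mc[z]=\mc$ otherwise. Starting from $\my[z]=\Delta_0$ for all $z$, one iteration computes
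\begin{equation}\label{eq:coupled}
\bar\my[z]=\frac1w\sum_{i=0}^{w-1}\my[z+i],\qquad
\mx[z]=\frac1w\sum_{i=0}^{w-1}\mc[z-i]\varoast\bar\my[z-i]^{\varoast(\ell-1)},
\end{equation}
and replaces $\my[z]$ by $\mx[z]^{\boxast n}$.

\subsection{Unimodal Densities}

The symmetrized version of $\ma$ is the even measure $\mathrm{d}\tilde\ma=e^{-\alpha/2}\mathrm{d}\ma$ on $\mathbb{R}$. Its mass is $B(\ma)$, and $\varoast$ acts on symmetrized measures as ordinary convolution $*$. We call $\mx\in\cX$ \emph{unimodal} if $\tilde\mx$ consists of an atom at zero and a density that is non-increasing in $|\alpha|$. Either part may vanish. Let $\cU$ be the set of unimodal densities.

Let $\mg_\sigma$ denote the binary-input additive white Gaussian noise channel with inputs $\pm1$ and noise variance $\sigma^2$, and put $\mg_\infty=\Delta_0$. The measure $\tilde\mg_\sigma$ is a multiple of the centered Gaussian of variance $4/\sigma^2$. Hence $\cU$ contains $\mg_\sigma$. It also contains $\Delta_0$, $\Delta_\infty$, the BEC, and all Gaussian fading channels with the gain known at the receiver.

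\begin{lemma}\label{lem:closure}
The set $\cU$ is convex and compact, and it is closed under $\varoast$ and $\boxast$.
\end{lemma}

Thus, for $\mc\in\cU$, all iterates of single or coupled DE started at $\Delta_0$ lie in $\cU$, and so do their limits.

To handle differences of densities we use the \emph{spread function}
\[
u_\ma=G*\tilde\ma,\qquad G(\alpha)=e^{-|\alpha|/2}.
\]
Its integral is $4B(\ma)$. The kernel $G$ is the Green function of $\frac14-\partial_\alpha^2$. So for smooth $f$ with $f$ and $f''$ bounded,
\begin{equation}\label{eq:green}
\int f\,\mathrm{d}\tilde\ma=\int u_\ma\,\Big(\frac f4-f''\Big)\mathrm{d}\alpha .
\end{equation}
A signed symmetric measure $\ma$ of total mass zero is \emph{admissible} if $u_\ma$ is non-negative and non-increasing in $|\alpha|$.

\begin{lemma}\label{lem:spread}
\begin{enumerate}
\item[(a)] If $\ma$ is admissible, or is a unimodal density, then $a_j/q_j$ is non-negative and non-increasing in $j$.
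\item[(b)] For $\mx\in\cX$, the measure $\Delta_0-\mx$ is admissible. If $\ma$ is admissible, then so are $\ma\boxast\mx$ for $\mx\in\cX$ and $\ma\varoast\mx$ for $\mx\in\cU$.
\item[(c)] For finite signed symmetric measures, $H(\ma\varoast\mb\varoast\mz)=\frac18\big(u_\ma*u_\mb*\tilde\mz*\sech^3(\cdot/2)\big)(0)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:unimodal}.

\section{Stability and Main Result}\label{sec:main}

\subsection{Stable Fixed Points}

Let $\my$ be a fixed point and let $\mx=\mc\varoast\my^{\varoast(\ell-1)}$. The linearization of $T$ at $\my$ is
\[
\sL\mb=n\,(\mathsf{V}\mb)\boxast\mx^{\boxast(n-1)},\qquad
\mathsf{V}\mb=(\ell-1)\,\mb\varoast\mc\varoast\my^{\varoast(\ell-2)} .
\]
We call $\my$ \emph{stable} if
\[
\limsup_{k\to\infty}H\big(\sL^k(\Delta_0-\my)\big)^{1/k}\le1 .
\]
In words, erasing an infinitesimal fraction of the messages does not cause an exponentially growing response. This is a weak requirement. It allows marginal stability, and by Lemma~\ref{lem:hessian} it holds at every unimodal fixed point that is a local minimum of the potential.

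For $\mc\in\cU$, we say that the system $(\ell,r,\mc)$ is \emph{bistable} if every stable fixed point in $\cU$ equals $\Delta_\infty$ or $\yBP$. These two are always stable, and they coincide below the BP threshold.

\subsection{Statement of Main Result}

\begin{theorem}\label{thm:main}
For all but finitely many pairs $(\ell,r)$ with $3\le\ell<r$, the system $(\ell,r,\mg_\sigma)$ is bistable for every $0<\sigma<\infty$.
\end{theorem}

\begin{theorem}\label{thm:explicit}
Let $\mc=\mg_\sigma\varoast\mc'$ with $\mc'\in\cU$. If $(\ell,r,\sigma)$ satisfies the conditions in one column of Table~\ref{tab:ranges}, then $(\ell,r,\mc)$ is bistable.
\end{theorem}

\begin{table}[h]
\caption{Ranges in which bistability is proved.}\label{tab:ranges}
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$\ell$ & $3$ & $4$ & $5$ & $6$ & $\ge7$ & $\ge9$ & $\ge56$\\ \hline
$r$ at least & $1001$ & $32$ & $20$ & $18$ & $21$ & $18$ & $57$\\ \hline
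$\sigma$ at most & $0.15$ & $0.55$ & $0.7$ & $0.8$ & $0.8$ & $1$ & $\infty$\\ \hline
\end{tabular}
\end{table}

A few remarks are in order. The Gaussian channel is the case $\mc'=\Delta_0$, and the last column allows every unimodal channel. The Shannon limits at rates $1/2$, $2/3$, $3/4$ and $7/8$ are $\sigma\approx0.979$, $0.767$, $0.677$ and $0.545$. So the table covers all noise levels up to the Shannon limit of the design rate $1-\ell/r$ in the following cases:
\begin{itemize}
\item $\ell\ge9$ and rate at least $1/2$;
\item $\ell\ge6$ and rate at least $2/3$;
\item $\ell=5$ and rate at least $3/4$;
\item $\ell=4$ and rate at least $7/8$.
\end{itemize}
This includes the whole range in which a decoding wave can advance. The column $\ell=3$ matters only at extremely high rates, but it is needed for Theorem~\ref{thm:main}.

The theorems do not count the unstable fixed points. They also say nothing about fixed points outside $\cU$, which the decoder never approaches.

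\section{Derivation of a Criterion for Bistability}\label{sec:derivation}

The derivation has three steps. We relate stability to the second derivative of the potential. We then show that a stable fixed point has noisy check messages. Finally we compare the two parts of the second derivative along a segment.

Throughout this section $\mc=\mg_\sigma\varoast\mc'$ with $\mc'\in\cU$, and
\begin{equation}\label{eq:KC}
K=1+\frac{3\sigma^2}{3+\sigma^2}\in(1,4],\qquad C_n=1.18\cdot2^{1/n}\,\frac n{n-1}.
\end{equation}
For a density $\my$ we write
\[
p_j=(1-y_j)^{1/n},\qquad N_j=p_j^{\,n-1},\qquad \tau(\my)=1-B(\my),\qquad \mu(\my)=-\ln(1-y_1).
\]
The sequences $p_j$ and $N_j$ are non-increasing, and $\psi'(y_j)=1/(nN_j)$. At a fixed point, $p_j=1-x_j>0$ and $(\sL\mb)_j=nN_j(\mathsf{V}\mb)_j$.

\subsection{Stability and the Potential}

At a fixed point $\my$ define
\[
[\mb,\mb']=\sum_j\gamma_j\frac{b_jb_j'}{nN_j}.
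\]
We use this form only when $b_j$ and $b'_j$ are $O(N_j)$, so the sum converges. We have
\[
[\sL\mb,\mb']=(\ell-1)H\big(\mc\varoast\my^{\varoast(\ell-2)}\varoast\mb\varoast\mb'\big).
\]
Hence $\sL$ is symmetric for this form. The second derivative of $P$ in the direction $\mb$ is $[\mb,\mb]-[\sL\mb,\mb]$.

\begin{lemma}\label{lem:hessian}
Let $\my\in\cU$ be a fixed point.
\begin{enumerate}
\item[(a)] If $\my$ is stable, then $[\sL\mb,\mb]\le[\mb,\mb]$ for every $\mb=\my'-\my$ with $\my'\succeq\my$.
\item[(b)] If $P(\my')\ge P(\my)$ for all unimodal $\my'\succeq\my$ in a neighborhood of $\my$, then $\my$ is stable.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts put $s_k=[\mb,\sL^k\mb]$. These numbers are non-negative because the convolutions preserve degradation.

(a) By Cauchy--Schwarz, $s_1^2\le s_0s_2$ and $s_{2k}^2\le s_{2k-2}s_{2k+2}$. If $s_1>s_0$, it follows that $s_{2k}\ge s_0(s_1/s_0)^{2k}$. On the other hand $b_j\le1-y_j\le N_j$ and $\my'\preceq\Delta_0$, so
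\[
ns_k\le H(\sL^k\mb)\le H\big(\sL^k(\Delta_0-\my)\big).
\]
This contradicts stability.

(b) Take $\mb=\Delta_0-\my$ and $k\ge1$, and consider
\[
\my(\varepsilon)=\tfrac12T^k(\my+\varepsilon\mb)+\tfrac12T^{k+1}(\my+\varepsilon\mb).
\]
This density is unimodal, degraded with respect to $\my$, and polynomial in $\varepsilon$. Its derivative at zero is $\me=\frac12(\sL^k\mb+\sL^{k+1}\mb)$. Since \eqref{eq:dP} vanishes at $\my$,
\[
P(\my(\varepsilon))-P(\my)=\sum_j\gamma_j\int_{y_j}^{y_j(\varepsilon)}\big(\psi(s)-\psi(y_j)\big)\mathrm{d}s-\frac{\varepsilon^2}2[\sL\me,\me]+O(\varepsilon^3).
\]
The integrals are $O(\varepsilon^2)$ uniformly in $j$. By convexity it suffices to check this for each of the two iterates, and there both $y_j$ and $\psi(y_j)=x_j$ change by $O(\varepsilon)$ uniformly.

Dominated convergence now gives $[\sL\me,\me]\le[\me,\me]$. This is the inequality $s_{2k+2}+s_{2k+3}\le s_{2k}+s_{2k+1}$. Hence $s_{2k}$ is bounded, and so is $H(\sL^k\mb)^2\le ns_{2k}$.
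\end{proof}

\subsection{Stable Fixed Points Have Noisy Check Messages}

Let $\Gamma(s)=n\big((1-s)^{1-1/n}-(1-s)\big)$. This function is concave on $[0,1]$, and at a fixed point $\Gamma(y_j)=nx_jN_j$.

\begin{lemma}\label{lem:necessary}
Every non-trivial stable fixed point $\my\in\cU$ satisfies
\begin{equation}\label{eq:necessary}
(\ell-1)\sum_j\beta_j\Gamma(y_j)\le B(\my),
\end{equation}
and consequently
\begin{equation}\label{eq:tau-mu}
\tau(\my)\le\frac1{1+(\ell-1)\mu(\my)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ma^{(k)}=\mathsf{V}\sL^k(\Delta_0-\my)$. These measures are admissible by Lemmas~\ref{lem:closure} and~\ref{lem:spread}(b). So $\rho_j=a_j^{(k)}/q_j$ is non-increasing in $j$. The identity $\langle\my,\mathsf{V}\mb\rangle=(\ell-1)\langle\mx,\mb\rangle$ gives
\[
\langle\my,\ma^{(k+1)}\rangle=(\ell-1)\sum_j\beta_j\Gamma(y_j)\rho_j,
\qquad\text{while}\qquad
\langle\my,\ma^{(k)}\rangle=\sum_j\beta_jy_j\rho_j .
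\]
The ratio $\Gamma(y_j)/y_j$ is also non-increasing in $j$, because $\Gamma$ is concave and $\Gamma(0)=0$. Chebyshev's sum inequality with weights $\beta_jy_j$ yields
\[
\langle\my,\ma^{(k+1)}\rangle\ge\Lambda\,\langle\my,\ma^{(k)}\rangle,
\qquad \Lambda=\frac{(\ell-1)\sum_j\beta_j\Gamma(y_j)}{B(\my)} .
\]
We have $\langle\my,\ma^{(0)}\rangle=(\ell-1)\langle\mx,\Delta_0-\my\rangle>0$. Also $\langle\my,\ma^{(k)}\rangle\le(\ell-1)H(\sL^k(\Delta_0-\my))$. So stability forces $\Lambda\le1$, which is \eqref{eq:necessary}.

Finally, $\Gamma(y_j)=(1-y_j)\,n(1/p_j-1)\ge(1-y_j)\mu(\my)$. Thus \eqref{eq:necessary} implies $(\ell-1)\mu\tau\le1-\tau$.
\end{proof}

The next lemma turns \eqref{eq:necessary} into numbers. For $\mu_0>0$ and integers $n_0\ge3$, $J\ge1$, define
\begin{gather*}
v_j=-n_0\ln\big(1-q_j(1-e^{-\mu_0/n_0})\big),\qquad
S=\sum_{j\le J}\beta_je^{-v_j}\big(1+(\ell-1)v_j\big),\\
E(\mu_0)=\sum_{j\ge1}\beta_je^{-q_j\mu_0}.
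\end{gather*}
Here $J$ is small enough for the logarithms to be defined. Note that $v_1=\mu_0$.

\begin{lemma}\label{lem:numbers}
Assume $n\ge n_0$ and $S>1$. Assume also that $\mu_0\ge1$ if $\ell\ge4$, and that $1/3\le\mu_0\le\ln2$ if $\ell=3$. Then every non-trivial stable fixed point $\my\in\cU$ has $\mu(\my)>\mu_0$ and $\tau(\my)\le E(\mu_0)$.
\end{lemma}

\begin{proof}
Let $F(s)=1-(1-s)_+^n$, so that $y_j=F(x_j)$. We compare $x_j$ with the sequences $q_j\xi$, which are extremal in Lemma~\ref{lem:spread}(a). Put
\begin{equation}\label{eq:flat}
\mathcal{B}(\xi)=\sum_j\beta_jF(q_j\xi),\qquad f(\xi)=(\ell-1)\xi\mathcal{B}'(\xi)-\mathcal{B}(\xi).
\end{equation}
Choose $\xi\in(0,1)$ with $\mathcal{B}(\xi)=B(\my)$, and let $y_j^\circ=F(q_j\xi)$.

Since $\mx$ is unimodal, $x_j/q_j$ is non-increasing. Hence $x_1\ge\xi$, for otherwise $B(\my)<\mathcal{B}(\xi)$. Let $k$ be the last index with $x_k\ge q_k\xi$. Then $y_j^\circ\le y_j\le y_k$ for $j\le k$, and $y_j^\circ\ge y_j\ge y_k$ for $j>k$. In both cases concavity gives
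\[
\Gamma(y_j)-\Gamma(y_j^\circ)\ge\Gamma'(y_k)(y_j-y_j^\circ).
\]
Summing with weights $\beta_j$ cancels the right side, and we obtain
\[
\sum_j\beta_j\Gamma(y_j)\ge\sum_j\beta_j\Gamma(y_j^\circ)=\xi\mathcal{B}'(\xi).
\]
By \eqref{eq:necessary}, $f(\xi)\le0$.

Appendix~\ref{app:flat} shows that $f>0$ on $(0,\xi_0]$, where $\xi_0=1-e^{-\mu_0/n}$. Therefore $x_1\ge\xi>\xi_0$, which means $\mu(\my)>\mu_0$. Moreover $\tau(\my)\le1-\mathcal{B}(\xi_0)\le E(\mu_0)$, because $1-q\xi_0\le(1-\xi_0)^q$ for $q\ge1$.
\end{proof}

\subsection{The Two Parts of the Second Derivative}

Let $\my_0\ne\Delta_\infty$ be a unimodal fixed point, and let $\mb=\yBP-\my_0\ne0$. The measure $\mb$ is admissible. Indeed $\Delta_0-\my_0$ is admissible. Telescoping the products in $T$ and using Lemma~\ref{lem:spread}(b), so is $T^k(\Delta_0)-\my_0$ for every $k$. The spread functions then converge pointwise by \eqref{eq:risk}.

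Put $\my_\theta=\my_0+\theta\mb\in\cU$. For $0\le\theta<1$,
\begin{equation}\label{eq:second}
\frac{\mathrm{d}^2}{\mathrm{d}\theta^2}P(\my_\theta)=Q(\theta)-(\ell-1)h(\theta),
\end{equation}
where
\[
Q(\theta)=\sum_j\gamma_j\frac{b_j^2}{nN_j},\qquad
h(\theta)=H\big(\mc\varoast\my_\theta^{\varoast(\ell-2)}\varoast\mb\varoast\mb\big).
\]
From now on $N_j$, $p_j$ and $\tau$ are evaluated at $\my_\theta$. Since $(1-\theta)b_j\le p_j^n$, the ratios $b_j/N_j$ are bounded. This justifies the termwise differentiations below.

\begin{lemma}[Variable term]\label{lem:variable}
If $K\tau<1$, then $h>0$ and
\[
\frac{h'}{h}\le\frac{(\ell-2)K\,B(\mb)}{1-K\tau}.
\]
\end{lemma}

\begin{proof}
Let $\mz=\mc\varoast\my_\theta^{\varoast(\ell-3)}$ and
\[
\Theta=\tfrac18\,u_\mb*u_\mb*\tilde\mz*\sech^3(\cdot/2).
\]
By Lemma~\ref{lem:spread}(c), $h=\int\Theta\,\mathrm{d}\tilde\my_\theta$ and $h'=(\ell-2)\int\Theta\,\mathrm{d}\tilde\mb$. The function $\Theta$ is positive and even. It is maximal at zero, being a convolution of even unimodal factors.

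We claim that
\begin{equation}\label{eq:semiconvex}
(\ln\Theta)''\ge-\frac1V,\qquad V=\frac43+\frac4{\sigma^2}.
\end{equation}
Let $f_1=\sech^3(\cdot/2)$, for which $(\ln f_1)''\ge-3/4$. Let $f_2$ be the Gaussian density of variance $4/\sigma^2$, and put $\eta=4/(3V)$. We can write
\[
(f_1*f_2)(\alpha)=\int f_1(s+\eta\alpha)\,f_2((1-\eta)\alpha-s)\,\mathrm{d}s .
\]
For each $s$, the logarithm of the integrand has second derivative in $\alpha$ at least $-\frac34\eta^2-\frac{\sigma^2}4(1-\eta)^2=-1/V$. Sums of log-convex functions are log-convex, so this bound survives the integration. It also survives convolution with any further positive measure. This proves \eqref{eq:semiconvex}. If $\sigma=\infty$, the factor $f_2$ is simply absent.

Note that $K=1+4/V$. From \eqref{eq:semiconvex} we get $-\Theta''\le\Theta/V$. Then \eqref{eq:green} gives
\[
\int\Theta\,\mathrm{d}\tilde\mb\le\Big(\frac14+\frac1V\Big)\Theta(0)\int u_\mb\,\mathrm{d}\alpha=K\,\Theta(0)B(\mb).
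\]
Also from \eqref{eq:semiconvex},
\[
\frac{\Theta(\alpha)}{\Theta(0)}\ge1-\frac{\alpha^2}{2V}\ge1-\frac4V\big(\cosh(\alpha/2)-1\big).
\]
The measure $\tilde\my_\theta$ has mass $1-\tau$, and $\int\cosh(\alpha/2)\,\mathrm{d}\tilde\my_\theta\le1$. Hence $h\ge\Theta(0)(1-\tau-4\tau/V)=\Theta(0)(1-K\tau)$.
\end{proof}

\begin{lemma}[Check term]\label{lem:check}
We have $Q'/Q\ge B(\mb)/(C_n\tau)$.
\end{lemma}

\begin{proof}
Put $e_j=b_j/N_j$ and
\[
\bar e=\frac{\sum_j\gamma_jN_je_j^3}{\sum_j\gamma_jN_je_j^2}.
\]
Then $nQ=\sum_j\gamma_jN_je_j^2$ and $nQ'=(1-\frac1n)\sum_j\gamma_jN_je_j^3/p_j$. Since $p_j\le p_1$, it follows that $Q'/Q\ge(1-\frac1n)\,\bar e/p_1$.

Appendix~\ref{app:moment} proves that, for any non-increasing sequence $N_j$,
\begin{equation}\label{eq:moment}
B(\mb)=\sum_j\beta_jN_je_j\le1.18\,\bar e\sum_j\beta_jN_j .
\end{equation}
Recall that $\tau=\sum_j\beta_jp_j^n$ and $\beta_1=1/2$. So $p_1\le(2\tau)^{1/n}$, and Jensen's inequality gives $\sum_j\beta_jN_j\le\tau^{1-1/n}$. Combining these bounds proves the claim.
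\end{proof}

\subsection{Final Steps of the Derivation}

\begin{proposition}\label{prop:criterion}
Let $\my_0\in\cU$ be a non-trivial stable fixed point. If
\begin{equation}\label{eq:criterion}
K\,\tau(\my_0)\big(1+(\ell-2)C_n\big)<1,
\end{equation}
then $\my_0=\yBP$. Condition \eqref{eq:criterion} holds in particular if $\mu(\my_0)\ge KC_n$.
\end{proposition}

\begin{proof}
Suppose that $\mb=\yBP-\my_0\ne0$. The quantity $\tau(\my_\theta)$ decreases with $\theta$, so \eqref{eq:criterion} holds along the whole segment. It can be rewritten as
\[
\frac1{C_n\tau}>\frac{(\ell-2)K}{1-K\tau},\qquad K\tau<1 .
\]
By Lemmas~\ref{lem:variable} and~\ref{lem:check}, the ratio $Q/h$ is strictly increasing on $[0,1)$. By Lemma~\ref{lem:hessian}(a), its value at $\theta=0$ is at least $\ell-1$. Hence \eqref{eq:second} is positive on $(0,1)$.

But the derivative of $P(\my_\theta)$ is continuous on $[0,1]$. By \eqref{eq:dP} it vanishes at both ends. This is a contradiction.

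For the last statement, suppose $\mu\ge KC_n$. By \eqref{eq:tau-mu}, the left side of \eqref{eq:criterion} is at most $(\ell-1)\mu/(1+(\ell-1)\mu)<1$.
\end{proof}

\section{Applications to Specific Degrees and Channels}\label{sec:evaluation}

\subsection{Explicit Ranges: Proof of Theorem~\ref{thm:explicit}}

For each column of Table~\ref{tab:ranges} we apply Lemma~\ref{lem:numbers} with the parameters in Table~\ref{tab:numbers}. The sum $S$ increases with $\ell$, the constant $K$ increases with $\sigma$, and $C_n$ decreases with $n$. So it is enough to check the extreme values in each column. The entries for $E(\mu_0)$ come from the finite expression
\[
E(\mu_0)\le\sum_{j\le J}\beta_je^{-q_j\mu_0}+\Big(1-\sum_{j\le J}\beta_j\Big)e^{-q_{J+1}\mu_0}.
\]

\begin{table}[h]
\caption{Verification of the criterion. Each entry is an explicit expression with at most $41$ terms.}\label{tab:numbers}
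\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$\ell$ & $3$ & $4$ & $5$ & $6$ & $\ge7$ & $\ge9$ & $\ge56$\\ \hline\hline
$n_0$ & 1000 & 31 & 19 & 17 & 20 & 17 & 56\\ \hline
$\mu_0$ & 0.48 & 1.05 & 1.45 & 1.75 & 2 & 2.3 & 4.9\\ \hline
$J$ & 40 & 10 & 10 & 10 & 4 & 2 & 1\\ \hline
$S$ exceeds & 1.005 & 1.007 & 1.01 & 1.02 & 1.02 & 1.07 & 1.007\\ \hline
$K$ at most & 1.0224 & 1.275 & 1.422 & 1.528 & 1.528 & 1.75 & 4\\ \hline
$C_n$ at most & 1.1821 & 1.247 & 1.292 & 1.306 & 1.286 & 1.306 & 1.217\\ \hline
$E(\mu_0)$ at most & 0.447 & 0.223 & 0.140 & 0.101 & & & \\ \hline
\end{tabular}
\end{table}

In the first four columns, $KE(\mu_0)(1+(\ell-2)C_n)$ is at most $0.998$, $0.994$, $0.971$ and $0.961$, respectively. So \eqref{eq:criterion} holds. In the last three columns, $KC_n$ is at most $1.97$, $2.29$ and $4.87$, which is below $\mu_0$ in each case. Proposition~\ref{prop:criterion} therefore applies to every non-trivial stable fixed point in $\cU$. \hfill$\square$

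\subsection{All Noise Levels: Proof of Theorem~\ref{thm:main}}

Pairs with $r>\ell\ge56$ are covered by the last column of Table~\ref{tab:ranges}. Let $3\le\ell\le55$ and $r\ge1001$. If $\sigma\le0.15$, then Theorem~\ref{thm:explicit} applies.

Suppose $\sigma>0.15$, and let $\my\in\cU$ be a non-trivial stable fixed point. Lemma~\ref{lem:numbers} does not involve $\sigma$, so it still gives $y_1>1-e^{-0.48}$. Any two densities satisfy $(\mx\varoast\my)_1\ge x_1y_1$ \cite[Eq. (1)]{KU}. Hence
\[
\mu(\my)\ge nx_1\ge n\,(\mg_{0.15})_1\big(1-e^{-0.48}\big)^{54}.
\]
Once $n$ exceeds an absolute constant, the right side is at least $4C_n\ge KC_n$. Proposition~\ref{prop:criterion} then gives $\my=\yBP$. Only finitely many pairs remain. \hfill$\square$

\section{Application to the BP Fixed Point and to Coupled Codes}\label{sec:applications}

We first show that the energy gap of \cite{EM} is the smallest gap that the decoder can meet.

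\begin{corollary}\label{cor:gap}
Let $\mc\in\cU$. Then $\yBP$ minimizes $P$ among the unimodal densities $\my\succeq\yBP$, and so it is stable. If $(\ell,r,\mc)$ is bistable, then every other non-trivial fixed point $\my_0\in\cU$ satisfies $P(\my_0)>\Delta E$.
\end{corollary}

\begin{proof}
For a fixed point $\my_0\in\cU$, the set $\{\my\in\cU:\my\succeq\my_0\}$ is compact, convex and invariant under $T$. By \eqref{eq:dP}, any minimizer of $P$ on this set is a fixed point. By Lemma~\ref{lem:hessian}(b), it is stable.

If $\my_0=\yBP$, the set contains no other fixed point. This gives the first statement. If $\my_0$ is non-trivial and the system is bistable, the only possible minimizer is $\yBP$. This gives the second.
\end{proof}

Next we extend to the Gaussian channel the fact that regular ensembles jump only once. Let $\sigma_{\text{\tiny BP}}$ be the infimum of the noise levels at which $\yBP(\sigma)\ne\Delta_\infty$.

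\begin{corollary}\label{cor:jump}
The map $\sigma\mapsto\yBP(\sigma)$ is continuous at every $\sigma\ne\sigma_{\text{\tiny BP}}$ for which $(\ell,r,\mg_\sigma)$ is bistable. In particular, for all but finitely many pairs $3\le\ell<r$, it has no discontinuity other than at the BP threshold.
\end{corollary}

\begin{proof}
The map is monotone. So it has one-sided limits $\my^-\preceq\yBP(\sigma)\preceq\my^+$, and these are unimodal fixed points at noise level $\sigma$. Since $\yBP(\sigma)$ is the most degraded fixed point, $\my^+=\yBP(\sigma)$.

If $\sigma<\sigma_{\text{\tiny BP}}$, all three are trivial. If $\sigma>\sigma_{\text{\tiny BP}}$, then $\my^-$ is non-trivial. Let $\my\succeq\my^-$ be unimodal. For $\sigma'<\sigma$, Corollary~\ref{cor:gap} gives $P_{\sigma'}(\my)\ge P_{\sigma'}(\yBP(\sigma'))$. Letting $\sigma'\uparrow\sigma$ yields $P_\sigma(\my)\ge P_\sigma(\my^-)$. By Lemma~\ref{lem:hessian}(b), $\my^-$ is stable. Hence $\my^-=\yBP(\sigma)$.
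\end{proof}

Finally, consider the coupled chain. The saturation theorem of \cite{KYMP} requires the potential to be positive on all densities outside the basin of attraction of $\Delta_\infty$. For a bistable system it is enough to evaluate the potential at one point.

\begin{corollary}\label{cor:coupled}
Let $\mc\in\cU$, and let $(\ell,r,\mc)$ be bistable. If $w\,\Delta E>H(\mc)$, then the coupled recursion \eqref{eq:coupled} converges to $\Delta_\infty$ at every position.
\end{corollary}

\begin{proof}
The iterates improve with time and worsen with $z$. So they converge to a monotone fixed profile in $\cU$, with $\my[z]=\Delta_\infty$ for $z\le0$. Its limit $\my_+$ as $z\to+\infty$ is a unimodal fixed point of $T$.

Write $\delta\my[z]=\my[z]-\my[z-1]$, define $\delta\bar\my[z]$ in the same way, and put $\mv[z]=\mc\varoast\bar\my[z]^{\varoast(\ell-1)}$. Since $\Psi$ is convex and $\mc[z]\preceq\mc$,
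\begin{align*}
\Psi(\my_+)&\le\sum_z\langle\mx[z],\delta\my[z]\rangle\le\sum_z\langle\mv[z],\delta\bar\my[z]\rangle\\
&=\sum_z\langle\mv[z-1],\delta\bar\my[z]\rangle+\sum_z\langle\mv[z]-\mv[z-1],\delta\bar\my[z]\rangle .
\end{align*}
By monotonicity, each term of the first sum is at most the corresponding increment of $\frac1\ell H(\mc\varoast\bar\my[z]^{\varoast\ell})$. So this sum is at most $\frac1\ell H(\mc\varoast\my_+^{\varoast\ell})$. All moments $(\delta\bar\my[z])_j$ lie in $[0,1/w]$, so by \eqref{eq:HB} the second sum is at most $H(\mc)/w$.

Thus $P(\my_+)\le H(\mc)/w<\Delta E$. Corollary~\ref{cor:gap} forces $\my_+=\Delta_\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among the densities that the decoder can reach, all but finitely many regular ensembles with $3\le\ell<r$ have at most one non-trivial stable fixed point on the Gaussian channel. For these ensembles this establishes the hypothesis on the uncoupled system under which the velocity formula of \cite{EM} was derived. We have not proved the travelling wave ansatz itself.

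The main open case is that of small degrees, in particular $(3,6)$ and $(4,8)$. Our constants are too large there, because Lemmas~\ref{lem:numbers}, \ref{lem:variable} and~\ref{lem:check} each allow their own worst-case density. Using the fixed point equation to exclude these shapes may close the gap. It would also be interesting to know whether the unstable fixed point is unique. The method does not apply to the binary symmetric channel, which is not unimodal.

\appendices

\section{Proofs of Lemmas~\ref{lem:closure} and~\ref{lem:spread}}\label{app:unimodal}

\subsection{Proof of Lemma~\ref{lem:closure}}

Closure under $\varoast$ is Wintner's theorem that a convolution of even unimodal measures is unimodal \cite{DJ}.

For the rest, put $Z=\sinh(|\alpha|/2)$. If $\tilde\mx$ has density $g$, then $|\alpha|$ has density $2\cosh(\alpha/2)g(\alpha)$ under $\mx$. So $Z$ has density $4g$, read at the corresponding value of $\alpha$. Thus $\mx$ is unimodal if and only if the distribution function of $Z$ is concave on $[0,\infty)$. This condition defines a closed convex set. Its elements are the mixtures of $Z=0$, $Z=\infty$, and uniform laws on intervals $[0,A]$.

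It remains to treat $\boxast$ for two independent uniform variables $Z_i\in[0,A_i]$. Since $t^{-2}=1+Z^{-2}$, the output $Z$ is determined by
\[
(Z_1^2-Z^2)(Z_2^2-Z^2)=D(Z)^2,\qquad D(\zeta)=\zeta\sqrt{1+\zeta^2}.
\]
Solve for $Z_2$, and substitute $\omega=\sqrt{Z_1^2-\zeta^2}$. On its support, the density of $Z$ at $\zeta$ is $I(\zeta)/(A_1A_2)$, where
\[
I(\zeta)=\int_{\omega_0}^{\omega_1}\frac{D\big(\sqrt{\omega^2+\zeta^2}\big)}{\omega^2}\,\mathrm{d}\omega,\qquad
\omega_0=\frac{D(\zeta)}{\sqrt{A_2^2-\zeta^2}},\qquad \omega_1=\sqrt{A_1^2-\zeta^2}.
\]
We bound the three contributions to $I'(\zeta)$.
\begin{itemize}
\item The upper limit decreases, so it contributes at most $0$.
\item We have $\omega_0'/\omega_0\ge D'(\zeta)/D(\zeta)$, and the numerator of the integrand is at least $D(\zeta)$. So the lower limit contributes at most $-D'(\zeta)/\omega_0$.
\item The function $D'(\zeta)/\zeta=\sqrt{4+D(\zeta)^{-2}}$ is decreasing. So the $\zeta$-derivative of the numerator is at most $D'(\zeta)$, and the integrand contributes at most $D'(\zeta)/\omega_0$.
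\end{itemize}
Hence $I'\le0$, and the output is unimodal.

\subsection{Proof of Lemma~\ref{lem:spread}}

Let $\Phi_j=\cosh(\alpha/2)(1-t^{2j})$. Then $a_j=\int\Phi_j\,\mathrm{d}\tilde\ma$, and differentiation gives
\begin{equation}\label{eq:Phi}
\Big(\frac14-\partial_\alpha^2\Big)\Phi_j=\frac{t^{2j-2}\sech^3(\alpha/2)}{4\gamma_j},\qquad
\int t^{2j-2}\sech^3(\alpha/2)\,\mathrm{d}\alpha=2\pi\beta_j .
\end{equation}

(a) By \eqref{eq:green}, $a_j/q_j$ is $\pi/2$ times the mean of $u_\ma$ under the probability density proportional to $t^{2j-2}\sech^3(\alpha/2)$. Increasing $j$ moves this density stochastically towards larger $|\alpha|$. In both cases $u_\ma$ is non-negative and non-increasing in $|\alpha|$. For a unimodal density this follows from Wintner's theorem.

(b) Regard $u_\ma$ as a function of $s=|\tanh(\alpha/2)|$. Evaluating on binary symmetric channels and extending by linearity gives
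\begin{equation}\label{eq:risk}
u_\ma(s)=\frac1{\sqrt{1-s^2}}\int\big(1-\max(|t|,s)\big)\,\mathrm{d}\ma .
\end{equation}
Let $\ma$ have mass zero, and let $\mx$ be the binary symmetric channel with $|t|=\theta$. The operation $\boxast$ multiplies the values of $|t|$. So
\[
u_{\ma\boxast\mx}(s)=\sqrt{\frac{\theta^2-s^2}{1-s^2}}\;u_\ma(s/\theta)\quad\text{for }s<\theta,
\]
and $u_{\ma\boxast\mx}(s)=0$ otherwise. Both factors are non-negative and non-increasing. A general $\mx$ is a mixture of such channels, so $\ma\boxast\mx$ is admissible.

This applies to $\Delta_0-\mx=(\Delta_0-\Delta_\infty)\boxast\mx$, since $u_{\Delta_0-\Delta_\infty}=G$. Finally, $u_{\ma\varoast\mx}=u_\ma*\tilde\mx$ is unimodal whenever both factors are.

(c) Let $\Phi=\sum_j\gamma_j\Phi_j$. By \eqref{eq:Phi}, $(\frac14-\partial_\alpha^2)\Phi=\frac14\sech(\alpha/2)$. A second application of the operator gives $\frac18\sech^3(\alpha/2)$. Hence $\Phi=\frac18G*G*\sech^3(\cdot/2)$. The claim follows from $H(\ma\varoast\mb\varoast\mz)=(\Phi*\tilde\ma*\tilde\mb*\tilde\mz)(0)$.

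\section{Positivity of the Function $f$ in \eqref{eq:flat}}\label{app:flat}

\subsection{The value at $\xi_0$}

Let $\phi(v)=e^{-v}(1+(\ell-1)v)$ and $v_j(n)=-n\ln(1-q_j\xi_0)$. We have
\[
f(\xi_0)+1=\sum_j\beta_j\Big((1-q_j\xi_0)_+^n+(\ell-1)nq_j\xi_0(1-q_j\xi_0)_+^{n-1}\Big)\ge\sum_{j\le J}\beta_j\phi(v_j(n)),
\]
where we used $s/(1-s)\ge-\ln(1-s)$.

The function $s\mapsto-\ln(1-q_j+q_je^{-s})$ is convex, vanishes at zero, and has slope $q_j$ there. Taking $s=\mu_0/n$ shows that $q_j\mu_0\le v_j(n)\le v_j$ for $n\ge n_0$. For $j=1$ all three numbers are equal. For $j\ge2$ they are at least $\frac32\mu_0\ge\frac{\ell-2}{\ell-1}$, and $\phi$ is decreasing beyond that point. Therefore $f(\xi_0)\ge S-1>0$.

\subsection{The interval $(0,\xi_0]$}

Put $q_0=0$. The recursion for $q_j$ gives
\begin{equation}\label{eq:riemann}
\beta_jq_j^2=\frac{q_j^2}{2j}(q_j-q_{j-1})=\frac{q_j^2}{2j-1}(q_{j+1}-q_j).
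\end{equation}
By Wallis' inequalities, every non-increasing function $\chi\ge0$ therefore satisfies
\[
\frac2\pi\int_1^\infty\chi(q)\,\mathrm{d}q\le\sum_j\beta_jq_j^2\chi(q_j)\le\frac2\pi\int_0^\infty\chi(q)\,\mathrm{d}q .
\]
The function $-F''$ is non-increasing. So is
\[
\frac{F(s)-sF'(s)}{s^2}=-\int_0^1\eta F''(\eta s)\,\mathrm{d}\eta ,
\]
whose integral over $(0,\infty)$ is $F'(0)=n$. Applying the lower bound to the first function and the upper bound to the second, we get
\[
-\mathcal{B}''(\xi)\ge\frac{2n}{\pi\xi}(1-\xi)^{n-1},\qquad
\frac{\mathcal{B}(\xi)-\xi\mathcal{B}'(\xi)}{\xi^2}\le\frac{2n}{\pi\xi}.
\]
Now $(f/\xi)'=(\ell-1)\mathcal{B}''+(\mathcal{B}-\xi\mathcal{B}')/\xi^2$. So $f(\xi)/\xi$ is non-increasing as long as $(\ell-1)(1-\xi)^{n-1}\ge1$.

For $\ell=3$ this range contains $(0,\xi_0]$, because $\mu_0\le\ln2$. For $\ell\ge4$ it contains $(0,1/n]$. On $[1/n,1]$ the function $f$ itself is non-increasing, because $sF'(s)$ is non-increasing for $s\ge1/n$. In both cases $f(\xi_0)>0$ implies $f>0$ on $(0,\xi_0]$.

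\section{Derivation of Inequality \eqref{eq:moment}}\label{app:moment}

By homogeneity we may assume $\bar e=1$, that is, $\sum_j\gamma_jN_je_j^2(e_j-1)=0$. Then
\[
\sum_j\beta_jN_j(e_j-1)=\sum_j\gamma_jN_j(e_j-1)(q_j-2e_j^2).
\]
Put $s_j=\sqrt{q_j/2}$. For $e\ge0$, the expression $2(e-1)(s_j^2-e^2)$ is positive only when $e$ lies between $1$ and $s_j$.

For $j\le3$ we have $s_j<1$, and the expression is at most $\varepsilon_j=\frac12(1-s_j)^2(1+s_j)$. For $j\ge4$ we have $s_j>1$. Using $e-1\le e(1-1/s_j)$ and maximizing $e(s_j^2-e^2)$, the expression is at most $\varepsilon_j=0.385\,q_j(s_j-1)$.

The sequence $N_j$ is non-increasing. By Abel summation, it suffices to show that all partial sums of $\gamma_j\varepsilon_j-0.18\beta_j$ are non-positive.

We have $\sum_{j\le3}\gamma_j\varepsilon_j<0.039$ and $0.18\beta_1=0.09$. This settles the first three partial sums. From $j=4$ on, the terms are $\beta_j(0.385(s_j-1)-0.18)$. They change sign once, from negative to positive. So only the full sum remains to be checked.

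By \eqref{eq:riemann} and Wallis' inequality,
\[
\sum_{j\ge4}\beta_j\sqrt{q_j}\le\frac2\pi\int_{q_3}^\infty q^{-3/2}\,\mathrm{d}q<0.93,\qquad\text{and}\qquad\sum_{j\ge4}\beta_j=\frac5{16}.
\]
The full sum is therefore at most
\[
0.039+0.385\Big(\frac{0.93}{\sqrt2}-\frac5{16}\Big)-0.18<0 .
\]

\begin{thebibliography}{99}

\bibitem{FZ} A. J. Felstr\"om and K. S. Zigangirov, ``Time-varying periodic convolutional codes with low-density parity-check matrix,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

\bibitem{KRU13} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{KYMP} S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, ``Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

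\bibitem{KRU15} S. Kudekar, T. Richardson, and R. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273.

\bibitem{EM} R. El-Khatib and N. Macris, ``The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes,'' arXiv:1701.04318.

\bibitem{AST} V. Aref, L. Schmalen, and S. ten Brink, ``On the convergence speed of spatially coupled LDPC ensembles,'' in \emph{Proc. Allerton Conf.}, 2013.

\bibitem{MMU} C. M\'easson, A. Montanari, and R. Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' arXiv:cs/0506083.

\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{YP} Q. Yu and Y. Polyanskiy, ``Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations,'' arXiv:2211.15242.

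\bibitem{KU} S. Kudekar and R. Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978.

\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

\bibitem{MCT} T. Richardson and R. Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications}. Academic Press, 1988.

\end{thebibliography}

\end{document}
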